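# Minimax Excess Risk of Kernel K-Means under Eigenvalue Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel $k$-means learns $k$ centers in a feature space from $n$ samples. Its minimax excess risk is known when the feature space is unrestricted or has a given finite dimension. However, these results do not say how the rate depends on the eigenvalues of the kernel. We answer this question for regular spectra $\lambda(j)$ ranging from polynomial to exponential decay. We introduce an explicit spectral index $V_k$, built from geometric means of the eigenvalues with indices between $t$ and $2t$. For $n\ge k^{1+o(1)}$, the minimax excess risk is $\sqrt{kV_k/n}$ up to a factor $O(\sqrt{\log k})$, and empirical risk minimization attains the upper bound. For $\lambda(j)=e^{-aj}$ the rate is $\sqrt{k/n}\,e^{-\sqrt{3a\log k}}$, up to powers of $\log k$. For $\lambda(j)=j^{-\alpha}$ and large $n$ we obtain the exact order, $\sqrt{k(\log k)^{2-\alpha}/n}$.

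## Introduction

Kernel $k$-means is widely used to cluster images, text and biological data. Its statistical guarantees fall into three groups. Dimension-free bounds assume only a bounded kernel (Biau, Devroye, and Lugosi 2008). Finite-dimensional bounds use the number of features (Bartlett, Linder, and Lugosi 1998). Fast rates of order $1/n$ hold under a margin condition on the distribution (Levrard 2015).

None of these determines the role of the spectrum. Common kernels have infinitely many eigenvalues, which decay polynomially or faster. In kernel regression this decay determines the minimax rate (Caponnetto and De Vito 2007). For $k$-means, to our knowledge, the corresponding rate has remained open. Dimension-free bounds ignore the decay, and truncation to a fixed dimension leaves a bias term that does not vanish with $n$.

We show that the rate is governed by

$$
V_k\asymp\max_{t\in\mathbb N}\ t\Big(\frac1{k^2}\prod_{j=t+1}^{2t}\lambda(j)\Big)^{1/t}
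$$

and by an index $t_k=O(\log k)$ at which this order is attained. Our contributions are as follows.

- For every regular spectrum, all large $k$ and all $n\ge k/V_k$, the minimax excess risk lies between constant multiples of $\sqrt{kV_k/n}$ and $\sqrt{kt_kV_k/n}$. Thus eigenvalue decay improves the dependence on $k$, but leaves the exponent of $n$ unchanged.
- For polynomial decay and large $n$, we determine the rate up to constants. For exponential and stretched exponential decay, we determine the exact constant in the exponent.

The proofs build on several known techniques. Splitting the spectrum into a principal part and a tail comes from local Rademacher analysis (Mendelson 2003; Bartlett, Bousquet, and Mendelson 2005), and Du et al. (2025) apply this split to the kernel $k$-means loss. Exchanging one center is the basic step of local search (Kanungo et al. 2004). Our hard distributions use the close pairs of Bartlett, Linder, and Lugosi (1998); see also Antos (2005). The new ingredients are a partition whose cell radius has fourth moment $O(V_k)$, an entropy bound adapted to that partition, and a matching anisotropic placement of the pairs.

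## Related Work

We describe the two closest lines of work. Both concern distributions on a unit ball.

### Dimension-Free Rates

Biau, Devroye, and Lugosi (2008) bounded the excess risk in Hilbert space by $O(k/\sqrt n)$. Later work reduced this to $\sqrt{k/n}$ times logarithms of $n$ (Fefferman, Mitter, and Narayanan 2016; Liu, Ding, and Wang 2020). Cohen-Addad, Lattanzi, and Schwiegelshohn (2025) obtained

$$
O\big(\sqrt{k\log k/n}\big).
$$

For every spectrum considered here, Theorem 1 improves this by a factor that tends to infinity with $k$.

### Finite-Dimensional Rates

Let $\mathcal M_d(k,n)$ be the minimax expected excess risk on the unit ball of $\mathbb R^d$. Bartlett, Linder, and Lugosi (1998) proved a lower bound of order $k^{-2/d}\sqrt{k/n}$. Theorem 1.1 of *Optimal Rates for Learning k-Means* (2027) gives, with absolute constants,

$$
\mathcal M_d(k,n)\asymp k^{-2/d}\sqrt{\frac{k\min\{d,\log k\}}{n}} \tag{1}
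$$

for $k\ge3$ and all $n$ larger than a number depending on $k$ and $d$. We use (1) only in Theorem 3.

## Notations and Preliminaries

Let $\mathbb B$ be the unit ball of a real, separable, infinite-dimensional Hilbert space $\mathcal H$. A kernel bounded by one maps the data into $\mathbb B$, so we work with a distribution $P$ on $\mathbb B$. The eigenvalues $\lambda_1(P)\ge\lambda_2(P)\ge\cdots$ of $\mathbb E[x\otimes x]$ are those of the kernel integral operator. Let $P_n$ be the empirical distribution of $n$ independent samples. For a codebook $\mathbf c=(c_1,\dots,c_k)$, set

$$
\ell_{\mathbf c}(x)=\min_j\|x-c_j\|^2,\qquad R_P(\mathbf c)=P\ell_{\mathbf c},\qquad R_P^*=\inf_{\mathbf c}R_P(\mathbf c).
$$

Projecting the centers onto $\mathbb B$ does not increase the loss. We write $L=\log k$.

We use three standard facts; see Ledoux and Talagrand (1991). Here $\mathcal N$ denotes a covering number.

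1. **Volume bound.** An ellipsoid in $\mathbb R^D$ with semi-axes $b_j\ge r$ is covered by at most $\prod_j(3b_j/r)$ balls of radius $r$.
2. **Dual Sudakov inequality.** For a seminorm $\|\cdot\|_*$ on $\mathbb R^D$, the Euclidean unit ball $B_2$ and a standard Gaussian vector $g$,
$$\log\mathcal N(B_2,\|\cdot\|_*,\eta)\le C(\mathbb E\|g\|_*)^2/\eta^2.$$
3. **Symmetrization and Dudley's bound.** If $\sup_{f\in\mathcal F}\|f\|_{L_2(P_n)}\le\sigma$, where $\sigma$ may be random, then
$$
\mathbb E\sup_{f\in\mathcal F}|(P_n-P)f|\le\frac C{\sqrt n}\,\mathbb E\Big[\sigma+\int_0^\sigma\sqrt{\log\mathcal N(\mathcal F,L_2(P_n),\eta)}\,d\eta\Big].
$$

## Kernel K-Means under Eigenvalue Decay

For a nonincreasing function $\lambda:[1,\infty)\to(0,1]$, let $\mathcal P_\lambda$ consist of the distributions on $\mathbb B$ with $\lambda_j(P)\le\lambda(j)$ for all $j$. We study

$$
\mathcal M_\lambda(k,n)=\inf_{\hat{\mathbf c}}\sup_{P\in\mathcal P_\lambda}\big(\mathbb E R_P(\hat{\mathbf c})-R_P^*\big),
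$$

where the infimum is over all learners, possibly randomized. Rescaling $x$ shows that changing $\lambda$ by a bounded factor changes $\mathcal M_\lambda$ by a bounded factor.

**Assumption 1 (regular spectrum).** We have $\lambda=e^{-\omega}$, where $\omega$ is continuously differentiable and $\omega(1)=0$. The decay exponent $h(s)=s\omega'(s)$ is nondecreasing, and $1+\delta\le h(s)\le As$ for some $\delta,A>0$.

This includes $\lambda(s)=s^{-\alpha}$ for $\alpha>1$. Taking $h(s)=\max\{2,a\beta s^\beta\}$ gives $\lambda(s)\asymp e^{-as^\beta}$ for $a>0$ and $0<\beta\le1$.

Except in Lemma 5, Assumption 1 is in force, $k$ exceeds a constant $k_0(\delta,A)$, and implicit constants depend only on $\delta$ and $A$.

**Definition 1.** For real $t\ge1$, let $\tau(t)=t\lambda(t)$ and

$$
V(t)=t\exp\Big(-\frac{2L}{t}-\int_1^2\omega(tu)\,du\Big).
$$

The *spectral index* is $V_k=\max_{t\ge1}V(t)$, and $t_k$ is the maximizer. For integer $t$, let

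$$
W(t)=t\Big(k^{-2}\prod_{j=t+1}^{2t}\lambda(j)\Big)^{1/t}.
$$

Since $0\le\omega'\le A$, we have $e^{-A}V(t)\le W(t)\le V(t)$ at integers, and $V(\lceil t\rceil)\ge e^{-2A}V(t)$. Hence

$$
W(\lceil t_k\rceil)\asymp\max_tW(t)\asymp V_k. \tag{2}
$$

Also $V(t)\le\tau(t)\le1$, and $\tau(us)\le u^{-\delta}\tau(s)$ for $u\ge1$.

**Lemma 1.** *Put $N=\lceil16t_k\rceil$ and $C_0=2+2A$. Then:*

*(a) $\sqrt{L/A}\le t_k\le2L/\delta$ and $V_k\ge e^{-C_0\sqrt L}$.*

*(b) $NV(t)/t\lesssim V_k$ for all $t\ge1$.*

*(c) $\tau(N)\le2V_k$ and $L\tau(N)\le t_kV_k$.*

*Proof.* Let $\bar h(t)=\int_1^2h(tu)\,du$. The derivative of $\log V$ with respect to $\log t$ is $1+2L/t-\bar h(t)$. It is strictly decreasing, positive at $1$ and eventually negative. So $t_k$ is the unique solution of

$$
2L/t_k=\bar h(t_k)-1. \tag{3}
$$

The right side lies in $[\delta,2At_k]$, which gives the bounds on $t_k$. Evaluating $V$ at $\sqrt L$ and using $\omega(s)\le As$ completes (a).

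Part (b) is immediate for $t\ge t_k$. For $y=t_k/t>1$, monotonicity of $\bar h$ and (3) give

$$
\log\frac{V_k}{V(t)}\ge\int_t^{t_k}\Big(\frac{2L}s-\frac{2L}{t_k}\Big)\frac{ds}s\ge\delta(y-1-\log y).
$$

Thus $yV(t)/V_k$ is bounded.

For (c), put $v=2L/t_k$. The definition gives $V_k\ge e^{-v}\tau(2t_k)/2$. By (3), $h-1\ge v$ on $[2t_k,\infty)$. Therefore

$$
\tau(N)\le8^{-v}\tau(2t_k)\le2e^{-v}V_k.
$$

Both claims follow, since $ve^{-v}\le1$. ∎

## Excess Risk Analysis of Kernel K-Means

Fix $P\in\mathcal P_\lambda$, and let $x_j$ be the coordinates along orthonormal eigenvectors for $\lambda_1(P),\lambda_2(P),\dots$. The data lie almost surely in the unit ball $\mathbb B_P$ of their closed span. For any vector write $x=x'+x''$, where $x'$ is its projection onto the first $N$ eigenvectors. By Lemma 1(c),

$$
\mathbb E\|x''\|^2\le\int_N^\infty\lambda(s)\,ds\le\tau(N)/\delta\lesssim V_k. \tag{4}
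$$

We first divide the ball into far fewer than $k$ cells, allowing larger cells for atypical points.

**Lemma 2.** *There is a measurable partition $S_1,\dots,S_m$ of $\mathbb B_P$, with points $z_i\in S_i$ and radii $r_i\in[V_k^{1/4},2]$, such that $S_i\subseteq B(z_i,r_i)$ and*

$$
m\le kV_k^2/L,\qquad \sum_iP(S_i)r_i^4\lesssim V_k.
$$

*Proof.* Define

$$
\Lambda(x)=1+\frac1N\sum_{j\le N}\frac{x_j^2}{\lambda(j)}+\frac{\|x''\|^2}{\tau(N)}.
$$

Then $\mathbb E\Lambda\le2+1/\delta$. Consider the level sets $\{\xi/2<\Lambda\le\xi\}$ for $\xi=1,2,4,\dots$ with $\xi\le1/V_k$. All remaining points have $\Lambda>1/(2V_k)$, and we put them in one cell of radius $2$.

Fix a level $\xi$. For a constant $M\ge3$ chosen below, set

$$
r=M(\xi V_k)^{1/4},\qquad b(s)=\min\{1,N\xi\lambda(s)\}^{1/2}.
$$

Every point of the level set satisfies

$$
\sum_{j\le N}\frac{x_j^2}{b(j)^2}\le\|x\|^2+1\le2,\qquad \|x''\|^4\le\|x''\|^2\le2\xi V_k\le r^4.
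$$

Let $D$ be the number of $j\le N$ with $b(j)>r$. The coordinates $D<j\le N$ have total norm at most $\sqrt2r$. Apply the volume bound at radius $\sqrt2r$ to the first $D$ coordinates. It shows that the level set is covered by at most

$$
\nu=\prod_{j\le D}\frac{3b(j)}r
$$

balls of radius $3r$.

If $D\le2\sqrt L/C_0$, then $\nu\le V_k^{-D/4}\le\sqrt k$ by Lemma 1(a).

Otherwise put $t=D/2\ge1$. Since $\log b$ is nonpositive and nonincreasing,

$$
\sum_{j\le D}\log b(j)\le\int_t^{2t}\log b(s)\,ds\le L+\frac D4\log\frac{N\xi V(t)}t.
$$

Lemma 1(b) gives $\nu\le k(C_1/M)^D$, with $C_1$ independent of $M$. Choose $M\ge C_1e^{3C_0^2/2}$.

In both cases $\nu\le ke^{-3C_0\sqrt L}$ for large $k$. There are $O(\sqrt L)$ levels, so the total number of cells is at most $kV_k^2/L$.

Make the covering sets disjoint, choose a point in each nonempty one, and assign it the radius $\min\{2,6r\}$. On every cell $r_i^4\lesssim V_k\Lambda(x)$. Taking expectations finishes the proof. ∎

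A nearly optimal codebook must serve every cell with enough mass.

**Lemma 3.** *Let $Q$ be a distribution on $\mathbb B$, and let $\mathbf c\in\mathbb B^k$ satisfy $R_Q(\mathbf c)\le R_Q^*+1/k$. If $z\in\mathbb B$, $S\subseteq B(z,r)$ and $Q(S)r^2\ge2/k$, then some center is within distance $3r$ of $z$.*

*Proof.* Suppose not. Some Voronoi cell has mass at most $1/k$; move its center to $z$. On $S$ the loss falls from at least $4r^2$ to at most $r^2$. Outside $S$ it can rise only on that Voronoi cell, and by at most $4$. The risk therefore falls by at least $6/k-4/k>1/k$, a contradiction. ∎

We next bound the deviations of losses that are small at the scale of the partition.

**Lemma 4.** *Let $F$ be bounded and measurable, with $F\ge2r_i$ on $S_i$. Let $\mathcal C=\{\mathbf c\in\mathbb B^k:\ell_{\mathbf c}\le F^2\text{ on }\mathbb B_P\}$ be nonempty. Then*

$$
\mathbb E\sup_{\mathbf c\in\mathcal C}|(P_n-P)\ell_{\mathbf c}|\lesssim\sqrt{\frac{kt_k(PF^4+V_k)}n}.
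$$

*Proof.* Represent a data point by $\bar x=(x',0)\in\mathbb R^{N+1}$ and a center by $\tilde c=(c',\|c''\|)\in\mathbb R^{N+1}$. Then

$$
\|x-c\|^2=\|\bar x-\tilde c\|^2+\|x''\|^2-2\langle x'',c''\rangle. \tag{5}
$$

We discretize the first and last terms separately. Put $G(x)=F(x)+\|x''\|$. By (4), $PG^4\lesssim PF^4+V_k$.

*Principal part.* The function

$$
\rho(y)=\min_i\big(r_i+\|y-\bar z_i\|\big)
$$

is $1$-Lipschitz. It satisfies $\rho(\bar x)\le F(x)$ and $V_k^{1/4}\le\rho(\tilde c)\le4$.

Fix $\varepsilon\le1/16$. For each $i$ and each power of two $s\in[V_k^{1/4},8]$, take an $\varepsilon s$-net of $B(\bar z_i,s)$. There are at most $mL\le k$ pairs $(i,s)$, so the union $Y$ of these nets has at most $k(3/\varepsilon)^{N+1}$ points. Choosing $\rho(\tilde c)\le s<2\rho(\tilde c)$ shows that each $c\in\mathbb B$ has a point $y\in Y$ with $\|y-\tilde c\|\le2\varepsilon\rho(\tilde c)$.

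We have $\|\bar x-\tilde c\|=\|x'-c\|\le\|x-c\|+\|x''\|$. Hence both $\|\bar x-\tilde c\|$ and $\rho(\tilde c)$ are at most $G(x)+\|x-c\|$. It follows that

$$
\big|\|\bar x-y\|^2-\|\bar x-\tilde c\|^2\big|\le16\varepsilon\big(G(x)^2+\|x-c\|^2\big). \tag{6}
$$

The loss does not depend on the order of the centers, so we sort them according to a fixed order on $Y$. The number of sorted lists $(y_1,\dots,y_k)$ is

$$
\binom{|Y|+k-1}{k}\le\big(2e(3/\varepsilon)^{N+1}\big)^k. \tag{7}
$$

*Tail part.* For $l\ge1$, let $x^{(l)}$ consist of the coordinates $2^{l-1}N<j\le2^lN$, and set $q_l^2=P_n\|x^{(l)}\|^2$. Then

$$
\mathbb Eq_l^2\le\tau(2^{l-1}N)\le2^{-\delta(l-1)}\tau(N). \tag{8}
$$

On $k$-tuples $\mathbf u$ of vectors in this block, use the seminorm $\big(P_n\max_j\langle x^{(l)},u_j\rangle^2\big)^{1/2}$. Let $H_l(\eta)$ be the logarithm of the covering number of the product of $k$ unit balls.

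The seminorm is at most $q_l\max_j\|u_j\|$, and its Gaussian mean is $O(q_l\sqrt L)$. The product lies in a Euclidean ball of radius $\sqrt k$. Thus $H_l(\eta)=0$ for $\eta\ge q_l$. For smaller $\eta$, the volume bound and the dual Sudakov inequality give

$$
H_l(\eta)\lesssim k\min\big\{2^lN\log(3q_l/\eta),\ Lq_l^2/\eta^2\big\}.
$$

Use the first bound below $2^{-l}q_l$ and the second above it. Since $N\lesssim L$,

$$
\int_0^\infty\sqrt{H_l(\eta)}\,d\eta\lesssim l\,q_l\sqrt{kL}.
$$

Cover block $l$ at radius $\eta/(2l^2)$. These radii sum to less than $\eta$. We obtain a net of log-size $H(\eta)=\sum_lH_l(\eta/(2l^2))$ such that every codebook has a net element $\mathbf u$ with

$$
\|\Delta\|_{L_2(P_n)}\le\eta,\qquad\text{where }\Delta(x)=\max_j|\langle x'',c_j''-u_j\rangle|.
$$

By (8), almost surely only finitely many terms of $H(\eta)$ are nonzero. By (8) and Lemma 1(c),

$$
\mathbb E\int_0^\infty\sqrt{H(\eta)}\,d\eta\lesssim\sqrt{kL}\sum_ll^3\,\mathbb Eq_l\lesssim\sqrt{kL\tau(N)}\le\sqrt{kt_kV_k}. \tag{9}
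$$

*Combining the parts.* Approximate $\ell_{\mathbf c}$ by

$$
f(x)=\min_j\big(\|\bar x-y_j\|^2+\|x''\|^2-2\langle x'',u_j\rangle\big).
$$

By (5) and (6), the $j$-th term lies between the two values $(1\pm16\varepsilon)\|x-c_j\|^2\pm(16\varepsilon G^2+2\Delta)$. Taking minima and using $\ell_{\mathbf c}\le G^2$ gives

$$
|f-\ell_{\mathbf c}|\le32\varepsilon G^2+2\Delta.
$$

Let $\sigma=(P_nG^4)^{1/2}$. For $\eta\le\sigma$, take $\varepsilon=\eta/(64\sigma)$ and tail radius $\eta/4$. By (7), the loss class has $L_2(P_n)$ log-covering number at most

$$
CkN\log(192\sigma/\eta)+H(\eta/4).
$$

Dudley's bound, (9), $N\lesssim t_k$ and $\mathbb E\sigma\le(PG^4)^{1/2}$ prove the lemma. ∎

### Upper Bound with the Spectral Index

**Theorem 1.** *Let $\hat{\mathbf c}\in\mathbb B^k$ minimize the empirical risk. For every $P\in\mathcal P_\lambda$ and $n\ge k$,*

$$
\mathbb ER_P(\hat{\mathbf c})-R_P^*\lesssim\sqrt{\frac{kt_kV_k}n}.
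$$

*Proof.* Call a cell of Lemma 2 *heavy* if $P(S_i)r_i^2\ge64L/k$. Set $F=4r_i$ on heavy cells and $F=8$ on the others. The latter have total mass at most

$$
\frac{64Lm}{k\sqrt{V_k}}\le64V_k.
$$

Hence $PF^4\lesssim V_k$. Let $\mathcal C$ be the class in Lemma 4. By Lemma 3, it contains every codebook in $\mathbb B^k$ whose risk is within $1/k$ of $R_P^*$.

Each heavy cell has mass at least $16L/k$. By Chernoff's inequality, $P_n(S_i)\ge P(S_i)/2$ for all heavy cells, except with probability

$$
ke^{-2nL/k}\le k^{-n/k}\le1/n.
$$

On this event Lemma 3 also applies to $P_n$, so $\hat{\mathbf c}\in\mathcal C$. Consequently

$$
\mathbb ER_P(\hat{\mathbf c})-R_P^*\le2\,\mathbb E\sup_{\mathbf c\in\mathcal C}|(P_n-P)\ell_{\mathbf c}|+\frac4n.
$$

Apply Lemma 4. The last term is absorbed because $kV_k\ge1$. ∎

### Lower Bound with the Spectral Index

The construction does not need Assumption 1.

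**Lemma 5.** *Let $\lambda$ be positive and nonincreasing, with $\lambda(1)=1$. Let $t\ge1$ be an integer with $t\lambda(t)\le1$ and $k\ge4t^2$. For an absolute constant $c_0>0$ and all $n$,*

$$
\mathcal M_\lambda(k,n)\ge c_0\sqrt{W(t)\min\{t\lambda(t),\,k/n\}}.
$$

*Proof.* Put $D=2t$, $p=t\lambda(t)/2$, and

$$
b_j^2=\frac{\min\{1,\lambda(j)/\lambda(t)\}}{16t}\quad(j\le D),\qquad
g=k^{-1/D}\prod_{j=t+1}^{2t}\Big(\frac{\lambda(j)}{\lambda(t)}\Big)^{1/(2D)}.
$$

Then $g\le1$ and $pg^4=W(t)/2$.

*Sites.* Draw $2k$ independent uniform points $y_i\in[-1,1]^D$, and set $z_i=\operatorname{diag}(b_j)y_i$. These are uniform in a box of volume $k(g/(2\sqrt t))^D$, and $\|z_i\|^2\le1/8$.

A ball of radius $s$ in $\mathbb R^D$ has volume at most $(3s/\sqrt t)^D$. So a given pair is within distance $g/18$ with probability at most $1/(9k)$. By Markov's inequality, there are more than $k$ such pairs with probability at most $2/9$. Also,

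$$
\mathbb E\Big\|\frac1{2k}\sum_iy_iy_i^\top-\frac I3\Big\|_F^2\le\frac{D^2}{2k}\le\frac12.
$$

We can therefore fix an outcome with at most $k$ close pairs and

$$
\sum_iz_iz_i^\top\preceq\frac{8k}3\operatorname{diag}(b_j^2). \tag{10}
$$

Delete one point from each close pair. At most one remaining point has norm below $g/36$; delete it too, and add the origin. This leaves at least $k$ *sites* at mutual distances at least $8r$, where $r=g/288$.

*Distributions.* Write $k=3m+q$ with $q\in\{1,2,3\}$. Set

$$
w=\frac p{6m}\le\frac pk,\qquad \varepsilon=\min\Big\{\frac12,\frac17\sqrt{\frac k{np}}\Big\}.
$$

At each of $2m$ nonzero sites $z$, place the pair of atoms $z$ and $z+re_1$. Arrange the pairs in $m$ groups of two. A vector $\theta\in\{0,1\}^m$ selects one *major* pair in each group, whose atoms have mass $(1+\varepsilon)w$ each. The atoms of the other, *minor* pair have mass $(1-\varepsilon)w$ each.

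Place single atoms of mass $w$ at $q-1$ further nonzero sites. The mass used so far is at most $p\le1/2$. Put the rest at the origin, and call the result $P_\theta$.

Each nonzero site carries mass at most $3w$. By (10),

$$
\mathbb E_{P_\theta}[xx^\top]\preceq6w\sum_iz_iz_i^\top+2pr^2e_1e_1^\top
\preceq16p\operatorname{diag}(b_j^2)+r^2e_1e_1^\top\preceq\operatorname{diag}(\lambda(j)).
$$

All atoms lie in $\mathbb B$, so $P_\theta\in\mathcal P_\lambda$.

*Excess risk.* Let $\mu=wr^2/2$. Give two centers to each major pair, one midpoint to each minor pair, and one center to each of the $q$ single atoms. This uses $k$ centers and has risk $m(1-\varepsilon)\mu$.

For an arbitrary codebook, let $k_i$ count the centers in the open ball of radius $4r$ around site $i$. Then $\sum_ik_i\le k$, and every other center is at distance at least $3r$ from the atoms of that site. The risk contributed by the site, plus $\mu k_i$, is at least:

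| Site | $k_i=0$ | $k_i=1$ | $k_i\ge2$ |
|---|---|---|---|
| Major pair | $18\mu$ | $(2+\varepsilon)\mu$ | $2\mu$ |
| Minor pair | $18\mu$ | $(2-\varepsilon)\mu$ | $2\mu$ |
| Single atom | $18\mu$ | $\mu$ | $2\mu$ |

Estimate $\theta$ by declaring the first pair of each group minor exactly when its count is one. A wrong declaration costs at least $\varepsilon\mu$ above the minimum of its row. The row minima, summed over the sites, equal $m(1-\varepsilon)\mu+k\mu$. Hence the excess risk is at least $\varepsilon\mu$ times the number of wrong bits.

*Testing.* If $\theta$ and $\theta'$ differ in one bit, then

$$
\mathrm{KL}(P_\theta\|P_{\theta'})\le\chi^2(P_\theta\|P_{\theta'})=\frac{16\varepsilon^2w}{1-\varepsilon^2}\le22\varepsilon^2w.
$$

By Pinsker's inequality, the two sample distributions have total variation distance at most $\sqrt{11/49}<1/2$. Under uniform $\theta$, each bit is therefore wrong with probability at least $1/4$. Thus

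$$
\mathcal M_\lambda(k,n)\ge m\varepsilon\mu/4=\varepsilon pr^2/48.
$$

Substituting $\varepsilon$, $r$ and $pg^4=W(t)/2$ gives the claim. ∎

**Theorem 2.** *For all $n\ge k/V_k$, and in particular for all $n\ge ke^{C_0\sqrt{\log k}}$,*

$$
\sqrt{\frac{kV_k}n}\ \lesssim\ \mathcal M_\lambda(k,n)\ \lesssim\ \sqrt{\frac{kt_kV_k}n}.
$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $t=\lceil t_k\rceil$ in Lemma 5. Lemma 1(a) gives $k\ge4t^2$ for large $k$. By (2), $t\lambda(t)\ge W(t)\asymp V_k\ge k/n$. ∎

**Remark 1.** No spectrum of infinite rank yields a rate $o(n^{-1/2})$ by itself: Lemma 5 with $t=1$ excludes this for every fixed $k\ge4$. Further information, such as a margin condition or the geometry of a particular feature map, can give better bounds than the spectrum alone.

## Rates for Polynomial and Exponential Spectra

We now evaluate the index for the two usual decay conditions.

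### Polynomial Decay

In this case the upper bound is sharp up to constants.

**Theorem 3.** *Let $\lambda(j)=j^{-\alpha}$ with $\alpha>1$. For $k\ge k_0(\alpha)$ and $n\ge n_0(k,\alpha)$,*

$$
\mathcal M_\lambda(k,n)\asymp\sqrt{\frac{k(\log k)^{2-\alpha}}n},
$$

*with constants depending only on $\alpha$. The upper bound holds for every $n\ge k$.*

*Proof.* Here $V(t)\asymp t^{1-\alpha}e^{-2L/t}$ and $t_k=2L/(\alpha-1)$. So $t_kV_k\asymp L^{2-\alpha}$, and Theorem 1 gives the upper bound.

For the lower bound, let $d=\lceil\log_2k\rceil$ and $p=d^{1-\alpha}/2$. Given $Q$ on the unit ball of $\mathbb R^d$, let $Q'$ be its image under $x\mapsto(7e_1+x)/8$. The image ball $B'\subseteq\mathbb B$ has diameter $1/4$ and is at distance $3/4$ from the origin. Set

$$
P=(1-p)\delta_0+pQ'.
$$

Its second moment operator has rank at most $d$ and trace at most $p$. Hence $\lambda_j(P)\le p/j\le j^{-\alpha}$ for $j\le d$, and $P\in\mathcal P_\lambda$.

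Given a $k$-point codebook $\mathbf c$, delete a center of least norm and project the others onto $B'$. Call the result $\mathbf c'$. We claim that

$$
R_P(\mathbf c)\ge pR_{Q'}(\mathbf c').
$$

If the deleted center has norm at most $1/4$, it is farther from every point of $B'$ than any center of $\mathbf c'$. The claim follows because projection does not increase distances to points of $B'$. Otherwise,

$$
R_P(\mathbf c)\ge(1-p)/16\ge p/16\ge pR_{Q'}(\mathbf c').
$$

Placing one center at the origin shows that $R_P^*$ is at most $p$ times the optimal $(k-1)$-point risk of $Q'$. Therefore the excess risk of $\mathbf c$ under $P$ is at least $p/64$ times the excess risk under $Q$ of the preimage of $\mathbf c'$.

We can simulate $n$ samples from $P$ using $\lceil2np\rceil$ samples from $Q$. By Chebyshev's inequality, we run out of samples with probability at most $1/(np)$. Thus

$$
\mathcal M_d(k-1,\lceil2np\rceil)\le\frac{64}p\mathcal M_\lambda(k,n)+\frac4{np}.
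$$

For large $n$, (1) gives $\mathcal M_\lambda(k,n)\gtrsim\sqrt{pkL/n}\asymp\sqrt{kL^{2-\alpha}/n}$. ∎

### Exponential Decay

**Theorem 4.** *Let $\lambda(j)=e^{-aj^\beta}$ with $a>0$ and $0<\beta\le1$. Define*

$$
\kappa=\frac{2^{1+\beta}-1}{1+\beta},\qquad
\gamma=\Big(1+\frac1\beta\Big)\Big(\frac{a\kappa\beta}2\Big)^{1/(1+\beta)}.
$$

*For large $k$ and $n\ge k\exp(2\gamma L^{\beta/(1+\beta)})$,*

$$
L^{\frac1{2(1+\beta)}}\ \lesssim\
\frac{\mathcal M_\lambda(k,n)}{\sqrt{k/n}\,\exp\big(-\gamma L^{\beta/(1+\beta)}\big)}
\ \lesssim\ L^{\frac1{1+\beta}},
$$

*with constants depending only on $a$ and $\beta$. For $\beta=1$ we have $\gamma=\sqrt{3a}$.*

*Proof.* Pass to the equivalent regular spectrum given after Assumption 1. Then

$$
V(t)\asymp t\exp(-2L/t-a\kappa t^\beta).
$$

The minimum of $2L/t+a\kappa t^\beta$ is $2\gamma L^{\beta/(1+\beta)}$, attained at $t=(2L/(a\kappa\beta))^{1/(1+\beta)}$. By (3), $t_k$ also has order $L^{1/(1+\beta)}$. Hence

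$$
V_k\asymp L^{1/(1+\beta)}\exp\big(-2\gamma L^{\beta/(1+\beta)}\big).
$$

The condition on $n$ implies $n\ge k/V_k$ for large $k$, so Theorem 2 applies. ∎

## Conclusion

For regular spectra and $n\ge k^{1+o(1)}$, the index $V_k$ determines the minimax excess risk of kernel $k$-means to within $O(\sqrt{\log k})$. Empirical risk minimization attains the upper bound without knowing the spectrum. For polynomial decay the order is exact once $n$ exceeds a threshold inherited from (1). For faster decay a factor $\sqrt{t_k}$ remains between our bounds, which is $(\log k)^{1/4}$ in the exponential case. Closing that gap and treating smaller samples are left open.
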